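# Limits of finite-sample certificates for data-driven Davis–Yin splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martin, Fabiani and Belgioioso certify the residual of $K$ Davis–Yin (DY) iterations run on an $N$-sample average of a cocoercive oracle with bounded noise. Their bound on the sampling error vanishes when $K=o(\sqrt N)$. We determine how far it can be improved, for a fixed step-size. In every fixed dimension $n\ge2$, the worst-case expected sampling error at the last iterate has order $\min\{1,\sqrt{\log(2+K^2/N)/N}\}$, so it vanishes if and only if $\log K=o(N)$. For $K\ge N^2$, its order is $\min\{1,\sqrt{n\log(1+K)/N}\}$, with constants independent of $n$. This loss is real overfitting: for large $K\ge N^4$, we construct convex problems whose empirical residual is at most $K^{-1/3}$, while the true residual has the latter order with constant probability. For step-sizes in the upper half of the admissible range, this happens for plain gradient descent in the plane. A strongly monotone oracle only replaces $K$ by $\sqrt K$ in these error laws. In that case, the error vanishes uniformly in the dimension if and only if $K=o(N^2)$.

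## I. Introduction

Many problems in optimization, control and games ask for a zero of a sum of monotone operators, and the DY method [2] is a standard way to treat three such operators separately. When one of them is an expectation under an unknown distribution, it is commonly replaced by a sample average approximation (SAA). The same samples are then reused at every iteration, so a small empirical residual need not imply a small true residual.

Following work on forward-backward (FB) splitting [3], Martin, Fabiani and Belgioioso [1] bound the gap between the two residuals by the SAA error at the last iterate. They show that this error is $O(K/\sqrt N)$. Inserting their sensitivity estimate into vector-valued stability bounds [4], [5] gives $O(K/N+1/\sqrt N)$. Neither estimate is informative for long runs, and neither shows whether $K$ must appear at all when the dimension is small or the oracle is strongly monotone.

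The closest lower bounds concern other settings. Gradient descent can have a large excess risk on Lipschitz convex losses, in a dimension that grows with $N$ [6]–[9]. Uniform laws of large numbers can fail for subdifferentials [10]. Building on this, Areces, Duchi and Sommers [11] give nonsmooth losses for which some empirical minimizer is far from stationary, and they study random perturbations in [12]. These results do not quantify the overfitting of an iteration with a cocoercive oracle in a prescribed dimension.

In this paper, we work under the assumptions of [1] with a fixed step-size. Let $H=K$ in general, and $H=\sqrt K$ if the oracle is strongly monotone with a fixed modulus. For $n\ge2$, we prove that the worst-case expected SAA error is at least of order
$$\min\Big\{1,\ \sqrt{\tfrac1N+\tfrac nN\log\big(1+\tfrac{H^2}{nN}\big)}\Big\}.$$
We prove a matching upper bound, except when $n<H^2/N<n^2$, where a factor $\sqrt{\log n}$ remains. Once $K$ exceeds a fixed power of $N$, the true residual can be this large while the empirical residual is polynomially small in $K$. This last result needs $n\ge2$, or $n\ge3$ in the strongly monotone case. For $n=1$, we give a certificate that does not involve $K$.

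Our hard instances depend on $N$ and $K$. Their main ingredient is a nonexpansive procedure that stores about $\log K$ empirical averages in a single coordinate. Encoding data in the iterates is an idea from [6]–[8], and overfitting by correlating with empirical averages is familiar from adaptive data analysis [14]. The upper bound localizes around the exact trajectory, as in [13].

*Notation:* We write $J_A=(\mathrm{Id}+A)^{-1}$, and $\mathbb B_r$ for the closed ball of radius $r$ about the origin. A *prox map* is the resolvent of the subdifferential of a proper lower semicontinuous convex function. By [16], prox maps are exactly the nonexpansive gradients of convex functions. Equivalently, they are the Lipschitz maps whose Jacobian is almost everywhere symmetric with spectrum in $[0,1]$. Hessian bounds are also understood almost everywhere.

## II. Problem formulation

We consider the inclusion $0\in A(x)+B(x)+C(x)$ on $\mathbb R^n$, with $A$ and $B$ maximally monotone, and assume that it has a solution. The DY iteration $z_{t+1}=T(z_t)$ reads
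$$x_t=J_{\gamma B}(z_t),\quad y_t=J_{\gamma A}(2x_t-z_t-\gamma C(x_t)),\quad z_{t+1}=z_t+y_t-x_t.\tag{1}$$
The operator $C$ is accessed through an oracle $O$ with the following properties.

**Assumption 1.** $\mathbb E_{\xi\sim\mathbb P}[O(x,\xi)]=C(x)$ for all $x$.

**Assumption 2.** $\|O(x,\xi)-O(x,\xi')\|\le\varsigma$ for all $x,\xi,\xi'$.

**Assumption 3.** Each $O(\cdot,\xi)$ is $\theta$-cocoercive and $\mu$-strongly monotone, where $0\le\mu<1/\theta$.

For $\mu=0$, these are Assumptions 1–3 of [1]. Dividing points by $\theta\varsigma$ and operator values by $\varsigma$, we take $\theta=\varsigma=1$. We fix $\gamma\in(0,2)$ and $\mu\in[0,1)$. **All constants, including those in $\lesssim$ and $\asymp$, depend only on $\gamma$ and $\mu$.**

Given $\mathcal D=(\xi^1,\dots,\xi^N)\sim\mathbb P^N$, let $\widehat C=\frac1N\sum_iO(\cdot,\xi^i)$ and $\Delta=\widehat C-C$, so that $\|\Delta\|\le1$. Hats denote the quantities obtained from (1) with $\widehat C$ in place of $C$ and the same $z_0$. The true and empirical residuals are $\rho(z)=\|z-T(z)\|$ and $\hat\rho(z)=\|z-\widehat T(z)\|$. As in [1, Proposition 1], nonexpansiveness of $J_{\gamma A}$ gives
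$$\rho(z)\le\hat\rho(z)+\gamma\|\Delta(J_{\gamma B}(z))\|\quad\text{for all }z.\tag{2}$$

An *instance* is a tuple $(A,B,O,\mathbb P,z_0)$ as above. It is *convex* if $A$, $B$ and all $O(\cdot,\xi)$ are subdifferentials of finite convex functions. For $N,K\ge1$, our goal is to determine
$$\mathcal E(N,K,n)=\sup_{\text{instances on }\mathbb R^n}\mathbb E\|\Delta(\hat x_K)\|,$$
and to decide whether certificates that bypass (2) can do better. Throughout,
$$H=\begin{cases}K,&\mu=0,\\ \sqrt K,&\mu>0,\end{cases}\qquad R=\frac{H^2}N,\qquad\lambda=\frac{1+\mu}2 .$$

## III. Main results

Our first result explains the role of $H$.

**Proposition 1.** *Let $C$ and $C'$ be $1$-cocoercive and $\mu$-strongly monotone. The corresponding iterates of (1), started at the same point, satisfy*
$$\|x'_K-x_K\|\lesssim H\Big(\frac1K\sum_{t<K}\|(C'-C)(x_t)\|^2\Big)^{1/2}.$$

*Proof.* Fix $t$, and let $x,y,z$ denote the primed iterates minus the unprimed ones. Put $c=\gamma(C'(x_t')-C'(x_t))$, $e_t=\gamma(C'-C)(x_t)$ and $g=c+e_t$. Monotonicity of $A$ and $B$ gives
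$$\langle z-x,x\rangle+\langle2x-z-g-y,y\rangle\ge0.$$
Adding twice this quantity to $\|z+y-x\|^2$ and expanding yields
$$\|z+y-x\|^2\le\|z\|^2-\|x\|^2+\|x-g\|^2-\|x-y-g\|^2.\tag{3}$$
Moreover, $\|x-c\|^2\le\|x\|^2-(2-\gamma)\langle c,x\rangle\le(1-\beta)\|x\|^2$, where $\beta=\gamma(2-\gamma)\mu$.

If $\mu>0$, Cauchy–Schwarz gives $\|x-g\|^2\le\|x\|^2+\|e_t\|^2/\beta$. Hence $\|z_K'-z_K\|^2\le\sum_t\|e_t\|^2/\beta$.

If $\mu=0$, the same computation with $C=C'$ shows that DY maps are nonexpansive. The two maps differ at $z_t$ by at most $\|e_t\|$, so $\|z_K'-z_K\|\le\sum_t\|e_t\|$. In both cases, the claim follows because $J_{\gamma B}$ is nonexpansive. ∎

### A. Certificates for long runs

We use three known estimates.

- **(F1)** [17, Theorem 3.5] An average of $N$ independent centered vectors of norm at most $b$ has norm at least $s$ with probability at most $2e^{-Ns^2/(2b^2)}$.
- **(F2)** [18, Theorem 8.1.6] Consider a separable process whose increments have sub-Gaussian norm at most a metric with covering numbers $\mathcal N(\epsilon)$. With probability at least $1-2e^{-s^2}$, its oscillation is $\lesssim\int_0^\infty\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon+s\cdot\mathrm{diam}$.
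- **(F3)** [5, Section 2.2], see also [4]. Suppose that a vector $F(\mathcal D,\xi)$ has norm at most $1$ and changes by at most $b$ when one sample of $\mathcal D$ is replaced. Then $\mathbb E\|\frac1N\sum_iF(\mathcal D,\xi^i)-\mathbb E_\xi F(\mathcal D,\xi)\|\lesssim b+N^{-1/2}$.

**Theorem 1.** *Let $\delta\in(0,1)$ and $\Lambda=\log(6/\delta)$. For every instance, with probability at least $1-\delta$,*
$$\|\Delta(\hat x_K)\|\lesssim\sqrt{\frac{\Lambda+n\log(1+R\Lambda)}N}.\tag{4}$$
*Moreover,*
$$\mathcal E(N,K,n)\lesssim\min\Big\{1,\sqrt{\frac{1+\min\{R,\ n\log(1+R)\}}N}\Big\}.\tag{5}$$

*Proof.* The exact iterates $x_t$ are deterministic. Apply (F1) to the stacked vector $K^{-1/2}(\Delta(x_t))_{t<K}$ and to $\Delta(x_K)$. With probability at least $1-2\delta/3$, both have norm at most $\sqrt{2\Lambda/N}$. Proposition 1 then places $\hat x_K$ in $x_K+\mathbb B_r$, for a deterministic $r\asymp\sqrt{R\Lambda}$.

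By (F1), the process $\sqrt N\|\Delta(x)\|$ on this ball has increments of sub-Gaussian norm $\lesssim\min\{1,\|x-x'\|\}$. The entropy integral of this metric is at most
$$\int_0^{\min\{1,r\}}\sqrt{n\log(1+2r/\epsilon)}\,d\epsilon\lesssim\sqrt{n\log(1+r^2)}.$$
Now (F2) with $s=\sqrt\Lambda$ proves (4).

Since $\log(1+R\Lambda)\le\Lambda\log(1+R)$, integrating the tail gives the logarithmic bound in (5). Finally, Proposition 1 shows that replacing one sample moves $\hat x_K$ by $\lesssim H/N$. Applying (F3) to $O(\hat x_K,\xi)-C(\hat x_K)$ gives the bound with $R$. ∎

On the real line, the iteration count can be removed by doubling the empirical residual.

**Proposition 2.** *If $n=1$, then with probability at least $1-\delta$,*
$$\rho(z)\le2\hat\rho(z)+9\gamma\sqrt{\Lambda/N}\quad\text{for all }z\in\mathbb R.$$

*Proof.* Let $x^\star$ be a solution. Let $x,y$ be generated from $z$ by (1), and put $D=|C(x)-C(x^\star)|$. We claim that $\gamma D\le2\rho(z)$. By symmetry, assume $x>x^\star$. If $y\le x^\star$, then $D\le x-y=\rho(z)$. Otherwise, $(x-y)/\gamma\in A(y)+B(x)+C(x)$ and monotonicity give $(x-y)/\gamma\ge D$.

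Let $\epsilon=\sqrt{8\Lambda/N}$ and $p_0=x^\star$. For nonzero integers $i$, choose $p_i$ with $C(p_i)=C(x^\star)+i\epsilon$. In each direction, if there is a first index without such a point, set $p_i=\pm\infty$ and stop. The oracle has finite monotone limits there.

By Hoeffding's inequality, $|\Delta(p_i)|\le(|i|+1)\epsilon/4$ for all $i$, except with probability at most $2\sum_i(\delta/6)^{(|i|+1)^2}\le\delta$. Between consecutive points, $\widehat C$ is monotone and $C$ varies by at most $\epsilon$. Hence $|\Delta(x)|\le D/4+3\epsilon/2$ for all $x$. By (2), $\rho\le\hat\rho+\rho/2+3\gamma\epsilon/2$, which proves the result. ∎

### B. Storing many averages in one coordinate

We now prepare the lower bounds. Fix $L=1024$ and positive integers $d,m$ with $dm\le N$. Let $\xi=(k,j,\sigma)$ be uniform on $\{1,\dots,d\}\times\{1,\dots,m\}\times\{\pm1\}$. Define
$$S_{kj}=\sqrt{\frac{dm}N}\sum_{i:\,(k^i,j^i)=(k,j)}\sigma^i,\qquad S_j=(S_{kj})_{k\le d}.$$
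Then $\mathbb ES_{kj}^2=1$ and $\mathbb ES_{kj}^4\le3+dm/N\le4$. For $w\in\mathbb R^d$, set
$$\phi(w,\xi)=\sigma\sin\big(w_k/L^{m-j+1}\big),\qquad\Phi(w)=\frac1N\sum_i\phi(w,\xi^i).$$
The function $\phi$ is bounded by $1$, is $1$-Lipschitz in $w$, and has mean zero for each fixed $w$. The next lemma finds a point where its empirical mean is large, using only additions, rescaling and monotone rounding.

**Lemma 1.** *There are deterministic nondecreasing $L$-Lipschitz functions $q_j$, with $q_j(0)=0$, for which the coordinatewise recursion*
$$w^0=0,\qquad w^j=q_j\big(L(w^{j-1}+S_j)\big)$$
*satisfies $\|w^m\|\le2L^mN$ always, and $\Phi(w^m)\ge\frac18\sqrt{dm/N}$ with probability at least $1/64$.*

*Proof.* We choose the $q_j$ in order. The $L$ sets $2\pi\big(\mathbb Z+(\frac iL,\frac{i+1}L)\big)$, $0\le i<L$, are disjoint. Hence one of them contains $L(w_k^{j-1}+S_{kj})$ with probability at most $1/L$. By symmetry, the same set works for every $k$. Let $q_j$ be continuous, vanish at $0$, and have slope $L$ on this set and slope $0$ elsewhere. Then
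$$|q_j(s)-s|\le2\pi,\qquad\Pr(w_k^j\notin2\pi\mathbb Z)\le1/L.$$
Since $\|S_j\|\le N$ and $d\le N$, we have $\|w^j\|\le L\|w^{j-1}\|+(L+2\pi)N$. This proves the norm bound.

Fix $k,j$ and write $S=S_{kj}$. Unrolling the recursion gives
$$\frac{w_k^m}{L^{m-j+1}}=w_k^{j-1}+S+e,\qquad|e|\le\sum_{i>j}\frac{|S_{ki}|}{L^{i-j}}+\frac{2\pi}{L-1}.$$
In particular, $(\mathbb Ee^2)^{1/2}\le(1+2\pi)/(L-1)<0.01$.

Flipping the signs of all samples labelled $(k,j)$ preserves the law of $\mathcal D$, negates $S$ and leaves $w^{j-1}$ unchanged. Therefore
$$\mathbb E[S\sin(w_k^{j-1}+S)]=\mathbb E[S\sin S\cos w_k^{j-1}]\ge\mathbb E\Big[S^2-\frac{S^4}6\Big]-\frac2{\sqrt L}\ge\frac13-\frac1{16}.$$
Here we used Cauchy–Schwarz on the event $w_k^{j-1}\notin2\pi\mathbb Z$. It follows that
$$W=\frac1{dm}\sum_{k,j}S_{kj}\sin\big(w_k^m/L^{m-j+1}\big)$$
satisfies $\mathbb EW\ge\frac13-\frac1{16}-0.01>\frac14$. Also $\mathbb EW^2\le1$, so $\frac14\le\frac18+\Pr(W\ge\frac18)^{1/2}$. Finally, $\Phi(w^m)=\sqrt{dm/N}\,W$. ∎

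### C. From time-varying to fixed operators

The recursion of Lemma 1 changes with time, whereas (1) does not. We remove this difference, without adding a dimension, by placing successive operators in distant regions of space. The first step adapts the maximum-of-affine-functions construction of [15].

**Lemma 2.** *Let $P_0,\dots,P_K$ be prox maps fixing the origin, and let $r>0$. Let $p_i,s_i\in\mathbb B_M$, $0\le i\le K$, satisfy*
$$\langle p_i-p_{i-1},s_l-s_{l-1}\rangle\ge8r(M+r)\quad\text{for all }1\le i,l\le K.\tag{6}$$
*Then the balls $p_i+s_i+\mathbb B_r$ are disjoint, and there is an $(M+r)$-Lipschitz convex function $F$ such that*
$$J_{\partial F}(p_i+s_i+w)=p_i+P_i(w)\quad\text{for all }i\text{ and }w\in\mathbb B_r.$$

*Proof.* For $i\ne l$, the squared distance between the centers is at least $4\langle p_i-p_l,s_i-s_l\rangle\ge32r^2$. This gives disjointness.

Write $P_i=J_{\partial F_i}$ with $F_i(0)=\min F_i=0$, and let $\tilde F_i(x)=\inf_y\{F_i(y)+r\|x-y\|\}$. This function is convex and $r$-Lipschitz, satisfies $0\le\tilde F_i\le r\|\cdot\|$, and retains every subgradient of $F_i$ of norm at most $r$. For $w\in\mathbb B_r$, both $P_i(w)$ and $w-P_i(w)$ lie in $\mathbb B_r$. Thus $w-P_i(w)\in\partial\tilde F_i(P_i(w))$.

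Define affine functions $\omega_l$, with gradients $s_l$, by $\omega_0(x)=\langle s_0,x\rangle$ and
$$\omega_l(x)-\omega_{l-1}(x)=\big\langle s_l-s_{l-1},\ x-\tfrac12(p_l+p_{l-1})\big\rangle.$$
On $p_i+\mathbb B_r$, condition (6) makes this difference at least $2Mr+4r^2$ for $l\le i$, and at most $-(2Mr+4r^2)$ for $l>i$. On the same ball, $0\le\tilde F_l(x-p_l)\le2Mr+r^2$. Hence the $i$-th term attains the maximum in
$$F(x)=\max_l\{\tilde F_l(x-p_l)+\omega_l(x)\}$$
throughout $p_i+\mathbb B_r$. Therefore $s_i+w-P_i(w)\in\partial F(p_i+P_i(w))$, as required. ∎

Fix a constant $\bar\lambda\in[\frac{3+\mu}4,1)$, with $\bar\lambda\ge1/\gamma$ if $\gamma>1$. A *stage* consists of prox maps $J^A,J^B$ fixing the origin and a loss $h(x)+g(x,\xi)$. We require $\nabla h$ to be Lipschitz, $g(\cdot,\xi)$ to be smooth, and
$$\nabla h(0)=0,\quad g(0,\xi)=0,\quad\mathbb E_\xi g=0,\quad\|\nabla g\|\le\tfrac1{14},\quad\mu I\preceq\nabla^2(h+g)\preceq\bar\lambda I.$$

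A *program* is a list of stages $0,\dots,K$, none of which depends on $\mathcal D$. It starts at the origin. Step $t<K$ is the empirical DY step with the resolvents and the oracle $\nabla(h_t+g_t)$ of stage $t$. Stage $K$ defines the final SAA error and the two final residuals.

**Lemma 3.** *Let $n\ge2$. For every program, there is a convex instance on $\mathbb R^n$ with the same values of $\Delta(\hat x_K)$, $\rho(\hat z_K)$ and $\hat\rho(\hat z_K)$ for every dataset. Its initial point is at distance $\lesssim K^5$ from a fixed point of $T$. If $\mu=0$, $\gamma>1$ and all resolvents of the program are the identity, one can take $A=B=0$.*

*Proof.* The noise-free step of each stage is nonexpansive and fixes the origin. The noise changes it by at most $\gamma/14$. Hence the iterates of the program stay in $\mathbb B_K$, and every point at which an oracle or resolvent is evaluated lies in $\mathbb B_{4K}$.

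*Localizing the noise.* Let $\chi$ be a smooth radial function with values in $[0,1]$, equal to $1$ on $\mathbb B_2$ and to $0$ outside $\mathbb B_3$, with $\|\nabla\chi\|\le2$ and $\|\nabla^2\chi\|\lesssim1$. Let $\nu=(1-\bar\lambda)/2$, and let $\varrho\ge4K$ be a large constant multiple of $K$. Put
$$\tilde h_t=h_t+\tfrac\nu2\operatorname{dist}(\cdot,\mathbb B_\varrho)^2,\qquad\tilde g_t=\chi(\cdot/\varrho)\,g_t.$$
Nothing changes on $\mathbb B_{4K}$, and $\|\nabla\tilde g_t\|\le(1+6)/14=\frac12$.

The Hessian of $\tilde h_t+\tilde g_t$ is a convex combination of $\nabla^2h_t$ and $\nabla^2(h_t+g_t)$, plus two terms. The distance term lies between $0$ and $\nu I$, and is at least $\frac\nu2I$ outside $\mathbb B_{2\varrho}$. The term containing derivatives of $\chi$ vanishes on $\mathbb B_{2\varrho}$ and has norm $\lesssim1/\varrho$, hence at most $\nu/2$. So the Hessian lies between $\mu I$ and $I$. Averaging over $\xi$ gives the same bounds for $\tilde h_t$.

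*Choosing the locations.* Let $X=e_1$ and $G=\lambda e_1+\frac{1-\mu}4e_2$, so that $\langle G-\mu X,X-G\rangle>0$. Since $X$ and $G$ are linearly independent, some $b$ in their span satisfies $\langle b,X\rangle>0$ and $\langle b,\gamma G-X\rangle>0$. After scaling $b$ by a large constant, both $b$ and $b-X$ have positive inner products with each of $\gamma G-X$, $G$ and $b$.

For $V>0$ and $0\le i\le K$, define
$$X_i=iVX,\quad G_i=iVG,\quad b_i=\tfrac{i(i+1)}2Vb,\quad Z_i=X_i+b_i.$$
Set $Y_0=a_0=0$ and, for $i\ge1$,
$$Y_i=V\big((i-1)X-ib\big),\qquad a_i=V\big(X-\gamma iG-\tfrac{i(i-1)}2b\big).$$
Direct substitution gives
$$Y_i+a_i=2X_i-Z_i-\gamma G_i\ \ (i\ge0),\qquad Z_i+Y_i-X_i=Z_{i-1}\ \ (i\ge1).\tag{7}$$

Consider the three sequences of pairs
$$(X_i,b_i),\qquad(Y_i,a_i),\qquad\Big(\frac{G_i-\mu X_i}{1-\mu},\frac{X_i-G_i}{1-\mu}\Big).$$
For each sequence, all inner products in (6) are $\gtrsim V^2$. For the second, this holds because the increments of $-Y_i/V$ are $b$ or $b-X$, while those of $-a_l/V$ are $\gamma G-X$ or $\gamma G+(l-1)b$. All vectors have norm $\lesssim VK^2$. Thus (6) holds with $r=4\varrho$ when $V$ is a large constant multiple of $K^3$.

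*Assembling the instance.* Apply Lemma 2 to the three sequences, with the prox maps
$$J^B_{K-i},\qquad J^A_{K-i},\qquad(\nabla\tilde h_{K-i}-\mu\,\mathrm{Id})/(1-\mu),$$
respectively. Call the resulting prox maps $J_{\gamma B}$, $J_{\gamma A}$ and $P$. Define
$$C=\mu\,\mathrm{Id}+(1-\mu)P,\qquad O(x,\xi)=C(x)+\sum_i\nabla\tilde g_{K-i}(x-X_i,\xi).$$
For $w\in\mathbb B_r$, we have $C(X_i+w)=G_i+\nabla\tilde h_{K-i}(w)$. The noise terms are supported inside the disjoint balls $X_i+\mathbb B_r$. So $O(\cdot,\xi)$ is a gradient with Jacobian between $\mu I$ and $I$, and Assumptions 1–3 hold.

Start at $z_0=Z_K$. By (7) and induction, the $t$-th empirical iterate equals $Z_{K-t}$ plus the $t$-th iterate of the program. All offsets vanish at $t=K$, so the three final quantities coincide.

The operators $A$, $B$ and $C-\mathrm{Id}$ are bounded by a constant multiple of $K^5$. The underlying objective is therefore coercive, so a solution $x^\star$ exists. Both $x^\star$ and an associated fixed point in $x^\star+\gamma B(x^\star)$ have norm $\lesssim K^5$, as does $z_0$.

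For the last claim, keep $A=B=0$ and glue only $C$. Use $G_i=iVe_1$ and $Z_i=X_i=\gamma\frac{i(i+1)}2Ve_1$. The inner products in (6) are then $(\gamma l-1)V^2\gtrsim V^2$, and $X_i-\gamma G_i=X_{i-1}$. The rest of the argument is unchanged. ∎

### D. Lower bounds on the SAA error

It remains to express Lemma 1 as a program. From now on, $n\ge2$, $d\le\lceil n/4\rceil$, and $u\in\mathbb R^d$ denotes a block of coordinates.

**Lemma 4.** *There is a constant $c_1\ge1$ with the following property. If $\ell_*\ge1$ and*
$$c_1\ell_*L^{3m}\sqrt{Ndm}\le H,\tag{8}$$
*then at most $K-2$ stages take the origin to the point with $u=\ell_*w^m$ and all other coordinates zero. If $\mu=0$ and $\gamma>1$, all their resolvents are the identity.*

*Proof.* Put $\Theta=\sqrt{Ndm}$, $\ell_j=\ell_*L^{3(m-j)}$ and $Q_j(u)=\ell_jq_j(Lu/\ell_{j-1})$. The map $Q_j$ acts coordinatewise, is nondecreasing and is $1/L$-Lipschitz. Extended by the identity on the other coordinates, it is a prox map fixing the origin. We show how to pass from $u=\ell_{j-1}w^{j-1}$ to $u=\ell_jw^j$.

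*Case $\mu=0$.* Take $J^A=J^B=\mathrm{Id}$, $h=0$ and
$$g(x,(k,j',\sigma))=-\eta\,\sigma\,u_k\mathbf 1\{j'=j\}.\tag{9}$$
Each step adds $\gamma\eta S_j/\Theta$ to $u$. After $t_j=\lceil14\ell_{j-1}\Theta/\gamma\rceil$ steps, a suitable deterministic $\eta\le1/14$ gives $u=\ell_{j-1}(w^{j-1}+S_j)$.

One noise-free stage then applies $Q_j$. If $\gamma>1$, use identity resolvents and $\nabla h=(\mathrm{Id}-Q_j)/\gamma$. Otherwise, use $h=0$, $J^B=\mathrm{Id}$ and $J^A=Q_j$. Summing over $j$, the number of stages is $\lesssim\ell_0\Theta$.

*Case $\mu>0$.* Take $h=\frac\lambda2\|x\|^2$ and $J^B=0$. For any prox map $P$ fixing the origin, $J^A(y)=y+P(-y)$ is also such a map. The resulting step is
$$z^+=\zeta+P(z-\zeta),\qquad\zeta=-\gamma\widehat C(0).\tag{10}$$
In particular, a noise-free stage can apply any such $P$.

We amplify the data using two nearly parallel subspaces, the geometry behind the slow-convergence examples in [2]. Let $\tilde u\in\mathbb R^d$ be a second block, and use (9) with $\tilde u_k$ in place of $u_k$. Then $\zeta$ equals $\gamma\eta S_j/\Theta$ on this block and vanishes elsewhere.

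Starting from $\tilde u=0$, apply (10) with the projection onto $\{u=-\sqrt t\,\tilde u\}$. Then apply a noise-free projection onto $\{\tilde u=0\}$. Together, these two stages give
$$u\mapsto\frac{t\,u+\sqrt t\,\gamma\eta S_j/\Theta}{t+1}.$$
Repeating the pair $t$ times maps $u$ to $\alpha u+(1-\alpha)\sqrt t\,\gamma\eta S_j/\Theta$, where $\alpha=(1+1/t)^{-t}\in[\frac13,\frac12]$.

With $t=t_j^2$ and a suitable $\eta\le1/14$, the result is $\alpha\ell_{j-1}(w^{j-1}+S_j)$. One more stage applies the prox map $u\mapsto Q_j(u/\alpha)$. The total number of stages is $\lesssim(\ell_0\Theta)^2$.

In both cases, (8) gives the required count for $c_1$ large enough. ∎

Noise-free stages fix the origin, so we may prepend them to make this procedure end at any later time.

To read the stored data, fix a smooth function $\psi$, bounded together with its first two derivatives, with $\psi(v)=v$ on $[-1,1]$. Fix a constant $\eta_0\in(0,\frac12]$ so small that $2\eta_0\psi(v)\phi(w,\xi)$ has gradient norm at most $1/14$ and Hessian norm at most $(1-\mu)/4$ in $(w,v)$.

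**Theorem 2.** *For all $N,K\ge1$ and $n\ge2$, there is a convex instance on $\mathbb R^n$ such that, with probability at least $1/64$,*
$$\|\Delta(\hat x_K)\|\gtrsim\min\Big\{1,\sqrt{\frac{1+n\log(1+R/n)}N}\Big\}.\tag{11}$$
*If $\mu=0$ and $\gamma>1$, one can take $A=B=0$.*

*Proof.* Let $c_2=c_1^2L^8$. If $R<c_2$, the right-hand side of (11) is $\lesssim N^{-1/2}$. It then suffices to take $A=B=0$ and $O(x,\sigma)=\lambda x+\frac\sigma2e_1$, with a uniform sign $\sigma$. Indeed, the Paley–Zygmund inequality gives $\|\Delta\|\ge1/(4\sqrt N)$ with probability at least $3/16$.

Otherwise, let $d=\min\{\lceil n/4\rceil,N,\lfloor R/c_2\rfloor\}$. Let $m\ge1$ be the largest integer with $dm\le N$ and $c_1^2L^{8m}d\le R$. We claim that
$$dm\gtrsim\min\{N,\ 1+n\log(1+R/n)\}.$$
This is clear if $d=N$. If $d=\lfloor R/c_2\rfloor$, it follows from $n\log(1+R/n)\le R$. If $d=\lceil n/4\rceil$, maximality of $m$ gives either $dm>N/2$ or $\log(1+R/n)\lesssim m$.

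Since $\sqrt m\le L^m$, condition (8) holds with $\ell_*=1$. By Lemma 4, we can reach $u=w^m$ at time $K$. Let $v$ be a coordinate outside $u$, and let stage $K$ have identity resolvents and loss
$$\tfrac\lambda2\|x\|^2+\eta_0\psi(v)\phi(u,\xi).$$
Since $v=0$, the $v$-component of the SAA error is $\eta_0\Phi(w^m)$. Lemmas 1 and 3 complete the proof. ∎

**Corollary 1.** *Let $n\ge2$.*

1. *The right-hand side of (11) is the order of $\mathcal E(N,K,n)$ whenever $R\le n$ or $R\ge n^2$. Otherwise, it is within a factor $\lesssim\sqrt{\log n}$ of that order.*
2. *If $H\ge N^2$, then $\mathcal E(N,K,n)\asymp\min\{1,\sqrt{n\log(1+K)/N}\}$.*
3. *Let $N\to\infty$ and $K=K(N)$. For fixed $n$, $\mathcal E\to0$ if and only if $\log K=o(N)$. Moreover, $\sup_n\mathcal E\to0$ if and only if $H=o(N)$.*

*Proof.* Compare (5) and (11). If $R\le n$, then $n\log(1+R/n)\asymp R$. If $R\ge n^2$, then $\log(1+R/n)\ge\frac12\log(1+R)$. In between, the two logarithms differ by a factor $\lesssim\log n$. This proves item 1.

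If $H\ge N^2$, then $R\ge H^{3/2}\ge N^3$ and $\log(1+R)\asymp\log(1+K)$. Item 2 follows from item 1 when $n\le N$. When $n>N$, both bounds have order one, because $n\log(1+R/n)$ increases with $n$.

The first claim of item 3 follows from item 1. For the second, use (5), and (11) with $n\ge R$. ∎

Under strong monotonicity, FB splitting has a sensitivity independent of $K$ [3], and the DY map is a contraction if, in addition, $A$ or $B$ is Lipschitz [19]. Corollary 1 shows what happens without that Lipschitz property. The dimension-free horizon grows only from $N$ to $N^2$, and the condition $\log K=o(N)$ in fixed dimension does not change.

### E. Overfitting with a small empirical residual

Theorem 2 leaves open whether the loss comes only from inequality (2). Our last result shows that it affects the residual itself.

**Theorem 3.** *Let either $\mu=0$, $n\ge2$ and $\kappa=K$, or $\mu>0$, $n\ge3$ and $\kappa=K^{1/6}$. There is a constant $c_3$ such that, whenever $\kappa\ge\max\{N^4,c_3\}$, some convex instance on $\mathbb R^n$ satisfies*
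$$\hat\rho(\hat z_K)\le\kappa^{-1/3}\quad\text{for every dataset},$$
*while, with probability at least $1/64$,*
$$\rho(\hat z_K)\gtrsim\min\Big\{1,\sqrt{\frac{n\log K}N}\Big\}.$$
*If $\mu=0$ and $\gamma>1$, one can take $A=B=0$.*

*Proof.* Choose
$$d=\min\{\lceil n/4\rceil,N\},\qquad m=\min\Big\{\Big\lfloor\frac Nd\Big\rfloor,\Big\lfloor\frac{\log\kappa}{48\log L}\Big\rfloor\Big\},\qquad\ell=\kappa^{2/3}.$$
For large $c_3$, we have $m\ge1$ and $dm\gtrsim\min\{N,n\log K\}$. Also $L^{3m}\sqrt{Ndm}\le\kappa^{5/16}$. Hence (8) holds with $\ell_*=\ell$ if $\mu=0$, and with $\ell_*=\ell^3+1/\ell$ if $\mu>0$.

Write $w=w^m$. Let $v$ be a coordinate outside the blocks used in Lemma 4, which exists by the assumption on $n$. Stages $K-1$ and $K$ will differ only in their noise amplitudes, $\eta_{K-1}=\eta_0$ and $\eta_K=\gamma\lambda\eta_0$.

*Case $\mu=0$.* Reach $(u,v)=(\ell w,0)$ at time $K-1$. Use identity resolvents and
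$$h=\tfrac\lambda2\big(\|u/\ell\|^2+v^2\big),\qquad g_t=\eta_t\psi(v)\phi(u/\ell,\xi).$$
In the variables $(u/\ell,v)$, the Hessian lies between $\frac14I$ and $\frac34I$. Since $\ell\ge1$, these are valid stages. The noise-free step moves the current point by $\gamma\lambda\|w\|/\ell$.

*Case $\mu>0$.* After Lemma 4, use (10) to project onto $\{u=\ell^2\tilde u\}$. This gives $(\tilde u,u,v)=(\ell w,\ell^3w,0)$, which we arrange to occur at time $K-1$. Let $J^B$ project onto $\{u=0\}$, let $J^A$ project onto $\mathcal U=\{\gamma\lambda\tilde u+\ell^2u=0\}$, and set
$$h=\tfrac\lambda2\|x\|^2,\qquad g_t=\eta_t\psi(v)\phi(\tilde u/\ell,\xi).$$
In the blocks $(\tilde u,u)$, we have $x=(\ell w,0)$ and
$$2x-z-\gamma\lambda x=x-\ell(\gamma\lambda w,\ell^2w).$$
The last term is orthogonal to $\mathcal U$. So the noise-free step moves the current point by $\operatorname{dist}(x,\mathcal U)\le\gamma\lambda\|w\|/\ell$.

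*Both cases.* The coordinate $v$ performs a plain gradient step. Since $\psi(0)=0$, the noise at time $K-1$ affects only $v$, and
$$v_K=-\gamma\eta_0\Phi(w)\in[-1,1].$$
The other coordinates take the noise-free step. Hence, at time $K$, the first argument of $\phi$ is a point $w'$ with $\|w'-w\|\le\gamma\lambda\|w\|/\ell^2$. The $v$-component of the empirical operator is then
$$\lambda v_K+\gamma\lambda\eta_0\Phi(w')=\gamma\lambda\eta_0\big(\Phi(w')-\Phi(w)\big),$$
whose size is $\lesssim\|w\|/\ell^2$.

In the other coordinates, nonexpansiveness keeps the noise-free residual at most $\gamma\lambda\|w\|/\ell$, and the noise adds $\lesssim1/\ell$. By Lemma 1,
$$\hat\rho(\hat z_K)\lesssim L^mN/\ell\le\kappa^{-19/48}.$$
For large $c_3$, this gives $\hat\rho(\hat z_K)\le\kappa^{-1/3}$.

The $v$-component of the true operator is $\lambda v_K$, because the noise has mean zero. Thus $\rho(\hat z_K)\ge\gamma^2\lambda\eta_0|\Phi(w)|$. Lemmas 1 and 3 complete the proof. ∎

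In the setting of Theorem 3, consider any certificate
$$\rho(\hat z_K)\le\kappa^{1/5}\hat\rho(\hat z_K)+\varphi(N,K,n)$$
that holds for all instances with probability greater than $63/64$. On our instance, its first term is at most $\kappa^{-2/15}\le\kappa^{-1/120}N^{-1/2}$. For large $\kappa$, it follows that $\varphi\gtrsim\min\{1,\sqrt{n\log K/N}\}$. So even a polynomial inflation of the empirical residual cannot improve the order of Theorem 1 in this range. In particular, Proposition 2 does not extend to the plane.

**Remark 1.** If $\operatorname{dom}B$ is bounded, as in the portfolio example of [1], the proof of Theorem 1 works with $r$ equal to its diameter, and $K$ disappears from the bound. The size of a hard instance must therefore grow with $K$. By Lemma 3, an initial distance polynomial in $K$ suffices.

## IV. Conclusion

For a fixed step-size, we determined the worst-case SAA error of data-driven DY splitting in every fixed dimension $n\ge2$. The sufficient condition $K=o(\sqrt N)$ of [1] can be relaxed to $\log K=o(N)$, and no further, even for strongly monotone oracles. For long runs, the obstruction persists at points whose empirical residual is negligible. We made no attempt to optimize the constants.

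Three questions remain open: the factor $\sqrt{\log n}$ when $n<R<n^2$, the planar strongly monotone case of Theorem 3, and whether Theorem 3 holds with $A=B=0$ when $\mu=0$ and $\gamma\le1$.
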